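# Sticking the Landing in Finitely Many Steps: Exact Gradients for Schrödinger–Föllmer Flows at Optimal Cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sticking-the-landing gradient estimator for Schrödinger–Föllmer flows is known to vanish at the optimal drift. However, it depends on a whole diffusion path, and its Euler–Maruyama version does not vanish. We construct an estimator that uses finitely many evaluations, is exactly unbiased for the continuous-time gradient, and is exactly zero at the optimum. Away from the optimum, its second moment is controlled by the optimality residuals. On a normalised class in dimension $d$ it uses $d+O(1)$ queries on average, and we prove that no unbiased black-box estimator limited to $d-2$ queries can stick the landing.

## 1 Introduction

Stochastic control turns sampling into optimisation: one learns a drift that carries a point mass to the target in unit time (Dai Pra, 1991; Tzen and Raginsky, 2019). Vargas et al. (2023) developed this approach for Bayesian learning. Given a prior $p(\theta)$ and a likelihood $p(\mathcal D|\theta)$ on $\mathbb R^d$, put
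$$f(\theta)=\frac{p(\mathcal D|\theta)p(\theta)}{\mathcal N(\theta|0,I)},\qquad g=-\ln f .$$
The drift is trained by stochastic gradient descent on
$$J(u)=\mathbb E\Big[\frac12\int_0^1|u(t,\Theta_t)|^2dt+g(\Theta_1)\Big],\qquad d\Theta_t=u(t,\Theta_t)dt+dB_t,\quad\Theta_0=0. \tag{1}$$
The minimiser is the Föllmer drift $u^*(t,\cdot)=\nabla\ln Q_{1-t}f$, where $Q$ is the heat semigroup. Under this drift $\Theta_1$ follows the posterior.

Theorem 1 of Vargas et al. states that the gradient estimator of Xu et al. (2022) *sticks the landing* (STL): it is almost surely zero at $u^*$. That estimator contains integrals along the exact solution of (1), so an implementation must approximate it, and the approximation can lose the property. We show that exact landing and exact unbiasedness can be had together at finite cost, and we determine that cost.

**Contributions:**

- We express the STL estimator, at every drift, through the residuals of the optimality equations. This gives a quantitative form of the theorem of Vargas et al. (Proposition 1).
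- We give an unbiased estimator of finite cost that is zero on every run at $u^*$ (Theorem 1). Its expected cost is $d+O(1)$ on a normalised class.
- We prove a matching lower bound of $d-1$ for all adaptive, randomised black-box estimators (Theorem 2).
- We show that with a budget of $n\le d/4$ queries the best landing error has the Monte Carlo order $n^{-1/2}$, whereas past $d$ queries it decays exponentially (Theorem 3).

### 1.1 Notation

The diffusion coefficient $\gamma$ of Vargas et al. is set to $1$; rescaling space by $\sqrt\gamma$ recovers the general case. We write $|\cdot|$ for the Euclidean or operator norm, $|\cdot|_F$ for the Frobenius norm of a matrix or tensor, and $\|Z\|_q=(\mathbb E|Z|^q)^{1/q}$. The Jacobian is $(\nabla u)_{ij}=\partial_ju_i$, and $\mathcal L=\partial_t+\frac12\Delta$. The letters $c,C$ denote positive absolute constants.

A perturbation is a smooth field $\phi:[0,1]\times\mathbb R^d\to\mathbb R^{d\times p}$, normalised so that $|\phi|\le1$. For a network it is the Jacobian with respect to the weights. We denote by $J'(u)\in\mathbb R^p$ the gradient of $\epsilon\mapsto J(u+\phi\epsilon)$ at $0$.

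### 1.2 Sticking the Landing

**Definition 1.** The *terminal residual* and the *Burgers residual* of a pair $(g,u)$ are
$$r=u(1,\cdot)+\nabla g,\qquad R=\partial_tu+(\nabla u)u+\tfrac12\Delta u .$$
For $1\le L\le K$ and $\kappa\ge0$, the class $\mathcal U(L,K,\kappa)$ consists of the pairs such that:

- $g\in C^1(\mathbb R^d)$, $u\in C^{1,2}([0,1]\times\mathbb R^d)$, and $e^{-g}$ is $\mathcal N(0,I)$-integrable;
- $\nabla g$ and $\nabla^2u$ have polynomial growth, uniformly in $t$;
- $|\nabla u|\le L$, $\;|\nabla u|_F\le K$, $\;|u(t,0)|\le K$ and $|R(t,x)|\le K^2+\kappa|x|$.

A pair is *optimal* if $u(t,\cdot)=u^*(t,\cdot)$ for $0<t\le1$.

Drifts of linear growth are allowed, so Gaussian posteriors are covered.

**Definition 2.** An estimator of $J'(u)$ *sticks the landing* on a class if it is almost surely zero at every optimal pair in that class.

Let $A_t$ be the sensitivity of $\Theta_t$, that is,
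$$\dot A_t=\phi+(\nabla u)A_t,\qquad A_0=0,$$
with all fields evaluated at $(t,\Theta_t)$. The STL estimator is
$$G_{\rm STL}=\int_0^1\dot A_t^\top u\,dt+\int_0^1\big((\nabla u)A_t\big)^\top dB_t+A_1^\top\nabla g(\Theta_1). \tag{2}$$

**Remark 1.** The Euler–Maruyama version of (2) does not stick the landing. For the target $\mathcal N(0,2)$ on $\mathbb R$, with $\phi=1$ and step $h$, its variance at $u^*$ is at least $h^2/4$ (Appendix A.2).

#### 1.2.1 Earlier Low Variance Estimators

The STL idea is due to Roeder et al. (2017). Later work falls into three groups.

- For location-scale variational families, Domke et al. (2023) and Kim et al. (2024) bound the STL variance near the optimum and deduce linear convergence. These families involve no time discretisation.
- For diffusions, zero variance at the solution is known for the log-variance loss (Nüsken and Richter, 2021) and for STL variants of adjoint methods (Domingo-Enrich, 2024). Richter and Berner (2022) give bounds near the solution for linear PDEs. These are continuous-time statements. Park and Tu (2025) show that Euler steps bias related BSDE losses, and Hammar et al. (2026) note that zero variance need not survive discretisation.
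- Losses built from squared PDE residuals (Sun et al., 2024) vanish pointwise at the solution, but their gradients are not those of $J$.

To our knowledge, no earlier estimator of $J'(u)$ is at once unbiased, of finite cost, and exactly zero at the optimum.

#### 1.2.2 Black-Box Estimators

**Definition 3.** A *black-box estimator* is a measurable randomised algorithm that knows $\phi$ and the class, and adaptively submits vectors of $\mathbb R^d$ called *probes*. At any time $t$ and any probe $x$, it may evaluate $g$, $u$, and any of their existing derivatives, with all but at most one tensor slot contracted against probes. Its *cost* is the number of probes.

This covers function values, Jacobian-vector products on either side, and Hessian-vector products. Each such call involves a bounded number of vectors. A lower bound on probes is therefore also one on calls, up to a constant factor.

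## 2 Exact Landing at Finite Cost

### 2.1 A Residual Formulation

The Föllmer drift is a martingale along its own trajectories (see Lehec, 2013), and $R$ measures the failure of this property. Integrating (2) by parts brings it out.

**Proposition 1.** *For every pair in $\mathcal U(L,K,\kappa)$, almost surely,*
$$G_{\rm STL}=A_1^\top r(\Theta_1)-\int_0^1A_t^\top R\,dt+\int_0^1A_t^\top(\nabla u^\top-\nabla u)\,dB_t , \tag{3}$$
*and*
$$J'(u)=\mathbb E\big[A_1^\top r(\Theta_1)-A_\tau^\top R(\tau,\Theta_\tau)\big], \tag{4}$$
*where $\tau$ is an independent uniform time. Moreover,*
$$\|G_{\rm STL}\|_2\le e^L\Big(\|r(\Theta_1)\|_2+\|R(\tau,\Theta_\tau)\|_2+\big\||\nabla u-\nabla u^\top|_F(\tau,\Theta_\tau)\big\|_2\Big).$$
*At an optimal pair, $r$, $R$ and $\nabla u-\nabla u^\top$ vanish identically.*

The proof is in Appendix A.1, and the last sentence recovers the theorem of Vargas et al. At $u^*$, the expression inside (4) is zero whatever path is inserted into it. It therefore lands on an Euler path of any step size. What remains is to remove the Euler bias with a multiplicative weight of bounded moments.

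### 2.2 Weighted Euler Steps

Define
$$D(t,x)=K^2+\kappa\big(|x|+|u(t,x)|+\sqrt d\big),\qquad \bar h(t,x)=10^{-5}/D(t,x).$$
For a step of length $h$ from $(t,x)$, take a fresh Brownian motion $B$ and set
$$v=u(t,x),\qquad Y_s=x+sv+B_s,\qquad b_s=u(t+s,Y_s)-v .$$
Independently, draw $k\ge1$ with probability $2^{-k}$. Then draw $0<s_1<\dots<s_k<s_{k+1}=h$ from the Dirichlet density
$$Z_k^{-1}\prod_{i=1}^k(s_{i+1}-s_i)^{-1/2},\qquad Z_k=\frac{(\pi h)^{k/2}}{\Gamma(1+k/2)} .$$
The step returns the Euler point $Y_h$ and the signed weight
$$w=1+2^kZ_k\prod_{i=1}^k b_{s_i}\cdot\frac{B_{s_{i+1}}-B_{s_i}}{\sqrt{s_{i+1}-s_i}} . \tag{5}$$
Only $k+1$ Gaussian vectors need to be sampled.

**Lemma 1.** *If $0<h\le\min\{\bar h(t,x),1-t\}$, then $\mathbb Ew^4\le e^h$, and for bounded measurable $\psi$,*
$$\mathbb E[w\,\psi(Y_h)]=\mathbb E[\psi(\Theta_{t+h})\mid\Theta_t=x].$$

The weight (5) is a variant of the parametrix and Malliavin weights of Bally and Kohatsu-Higa (2015), Andersson and Kohatsu-Higa (2017), and Henry-Labordère et al. (2017). For recent work on exact simulation see Blanchet et al. (2026) and Chen et al. (2026). Unbiased simulation is only a tool here. We prove Lemma 1 in Appendix B.1 because we need its explicit moment bound.

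### 2.3 Theoretical Guarantees

Algorithm 1 combines (4) and (5) with two standard devices. It uses a Poisson product for the sensitivity (compare Beskos et al., 2006), and a random orthonormal frame for the Laplacian (Wimmer et al., 2014).

> **Algorithm 1: Residual gradient estimator.**
> **Input:** a pair in $\mathcal U(L,K,\kappa)$, a perturbation $\phi$, and $m\in\{1,\dots,d\}$.
> 1. Independently draw a uniform $\tau\in(0,1)$, a Poisson set $\Pi\subset(0,1)$ of rate $\lambda=4K^2$, and a uniform orthonormal frame $o_1,\dots,o_m$.
> 2. Start from $t=0$, $\hat\Theta=0$, $\hat A=0$, $W=1$.
> 3. While $t<1$:
>    - let $h$ be the smaller of $\bar h(t,\hat\Theta)$ and the time to the next point of $\Pi\cup\{\tau,1\}$;
>    - take a weighted step, and set $\hat\Theta\leftarrow Y_h$, $W\leftarrow Ww$, $t\leftarrow t+h$;
>    - if $t\in\Pi$, set $\hat A\leftarrow\hat A+\lambda^{-1}\big(\phi(t,\hat\Theta)+\nabla u(t,\hat\Theta)\hat A\big)$;
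>    - record the current values as $\hat\Theta_t,\hat A_t$.
> 4. At $(\tau,\hat\Theta_\tau)$ compute $\hat R=\partial_tu+(\nabla u)u+\frac d{2m}\sum_{i=1}^m\nabla^2u[o_i,o_i]$.
>
> **Return:** $\hat G_m=W\big(\hat A_1^\top r(\hat\Theta_1)-\hat A_\tau^\top\hat R\big)$.

**Theorem 1.** *For every pair in $\mathcal U(L,K,\kappa)$, every perturbation and every $1\le m\le d$:*

*(a) $\mathbb E\hat G_m=J'(u)$.*

*(b) If the pair is optimal, then $\hat G_d=0$ on every run.*

*(c) The second moment is finite, and*
$$\|\hat G_m\|_2\le4e^L\Big(\|r(\hat\Theta_1)\|_4+\|R(\tau,\hat\Theta_\tau)\|_4+\sqrt{\tfrac1m-\tfrac1d}\;\big\||\nabla^2u|_F(\tau,\hat\Theta_\tau)\big\|_4\Big).$$

*(d) $\hat G_m$ can be computed with at most $m+T$ probes, where*
$$\mathbb ET\le C\big(K^2+\kappa Le^L(K+\sqrt d)\big).$$
*If $\kappa=0$, then also $\mathbb P(T>y)\le\exp(CK^2-y/2)$ for all $y\ge0$.*

The proof is in Appendix B.2. The cost does not depend on the number $p$ of parameters. Every $L$-Lipschitz drift has $|\nabla u|_F\le L\sqrt d$, and with $K=L\sqrt d$ the expected cost is still $O(d)$ for fixed $L$ and $\kappa$.

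Part (c) lets the usual argument for linear convergence, as in Kim et al. (2024), apply to the continuous-time objective with no discretisation floor.

**Corollary 1.** *Let $u_\vartheta$ be a smooth family with $|\partial_\vartheta u_\vartheta|\le1$. Let $\mathcal K$ be a closed convex set and $\vartheta^*\in\mathcal K$. Suppose there are $M,\mu>0$ such that, for all $\vartheta\in\mathcal K$, we have $(g,u_\vartheta)\in\mathcal U(L,K,\kappa)$ and*
$$|r_\vartheta(x)|+|R_\vartheta(t,x)|\le M|\vartheta-\vartheta^*|(1+|x|),\qquad\langle\nabla_\vartheta J(u_\vartheta),\vartheta-\vartheta^*\rangle\ge\mu|\vartheta-\vartheta^*|^2 .$$
*Then there is $V<\infty$ such that projected stochastic gradient descent with $\hat G_d$ and constant step $\mu/V$ satisfies*
$$\mathbb E|\vartheta_j-\vartheta^*|^2\le(1-\mu^2/V)^j|\vartheta_0-\vartheta^*|^2 .$$

## 3 Connections Between Landing and Trace Estimation

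Algorithm 1 spends $d$ probes on a Laplacian, whereas (2) contains no second derivatives. We now show that this expense cannot be avoided.

Let $\mathcal U_1$ be the set of pairs in $\mathcal U(1,1,0)$ with $|r|\le1$ and $|\nabla^2u|_F\le1$. Take $\phi\equiv e_1$, which corresponds to a single output bias of a network. On $\mathcal U_1$, Theorem 1 gives
$$\mathbb E[\mathrm{cost}]\le d+C,\qquad\mathbb E[\mathrm{cost}]\;\mathbb E\hat G_d^2\le Cd\,(\sup|r|+\sup|R|)^2. \tag{6}$$

**Theorem 2.** *Let $d\ge3$, and let $G$ be a black-box estimator that sticks the landing on $\mathcal U_1$. There is a pair in $\mathcal U_1$, with $r=0$ and $|J'(u)|\ge\frac18\sup|R|>0$, at which*
$$G=0\quad\text{almost surely on the event }\{\mathrm{cost}\le d-2\}.$$
*If $G$ is also unbiased, then at this pair it uses at least $d-1$ probes with positive probability, and*
$$\mathbb E[\mathrm{cost}]\;\mathbb EG^2\ge\frac{d-1}{64}\sup|R|^2 .$$

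Thus the threshold $d$ is sharp up to an additive constant, and the product in (6) is sharp up to a constant factor. Expected cost alone has no such lower bound, since one can run an estimator with small probability and rescale its output.

To treat approximate landing, define
$$\mathcal E(n,d)=\inf_G\Big(\sup_{\mathcal U_1}|\mathbb EG-J'(u)|+\sup_{\text{optimal pairs in }\mathcal U_1}\|G\|_2\Big),$$
where the infimum is over black-box estimators using at most $n$ probes on every run.

**Theorem 3.** *If $d\ge33$ and $1\le n\le d/4$, then*
$$c\,n^{-1/2}\le\mathcal E(n,d)\le C\,n^{-1/2}.$$
*If $n\ge d$, then $\mathcal E(n,d)\le Ce^{-c(n-d)}$.*

Both proofs are in Appendix C. They hide a matrix in the posterior so that the drift is optimal when the trace is zero, while $J'(u)$ is comparable to a multiple of the trace otherwise. Query lower bounds for traces are well studied (Wimmer et al., 2014; Sun et al., 2019), and Swartworth and Woodruff (2023) use random projections of unknown rank as hard instances. The additional step here is to embed such matrices in exact Föllmer drifts whose derivative bounds do not depend on $d$.

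## 4 Discussion and Future Directions

Sticking the landing can be achieved exactly by a finite computation, and its black-box price is one Laplacian. Knowledge of the architecture can lower this price. If $u$ depends on $x$ only through a first linear layer of width $\ell$, the Laplacian can be computed exactly on an orthonormal basis of that layer's row space, using at most $\ell$ probes.

Our guarantees assume the smoothness in Definition 1 and a full-data evaluation of $\nabla g$. A mini-batch estimate of $\nabla g$ preserves unbiasedness but in general destroys exact landing. The constant $10^{-5}$ is not optimised, and we make no empirical claims. The order of $\mathcal E(n,d)$ for $d/4<n<d$ is not determined here.

## Appendix A: The Residual Formulation

We use the Hopf–Cole identity throughout. If $u=\nabla\ln H$ with $H>0$ smooth, then $\mathcal LH/H=\mathcal L\ln H+\frac12|u|^2$, and so
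$$R=\nabla(\mathcal LH/H). \tag{7}$$

### A.1 Proof of Proposition 1

Grönwall's inequality gives $|A_t|\le e^L$.

Let $u^\epsilon$ be a family that is $C^1$ in $(\epsilon,x)$, with $u^0=u$, $|\partial_\epsilon u^\epsilon|\le1$ and $\partial_\epsilon u^\epsilon|_{\epsilon=0}=\phi$. This includes $u+\phi\epsilon$. The process $\Theta^\epsilon-B$ solves an ordinary differential equation. Hence $\Theta^\epsilon$ is pathwise differentiable at $0$ with derivative $A$, and $|\Theta_t^\epsilon-\Theta_t|\le e^L|\epsilon|$.

The difference quotients of the cost in (1) are therefore dominated by a polynomial in $\sup_t|\Theta_t|$, which has all moments. So $J'(u)$ is the expectation of the first and third terms of (2). The second term has mean zero, and thus $J'(u)=\mathbb EG_{\rm STL}$.

By Itô's formula, $du(t,\Theta_t)=R\,dt+\nabla u\,dB_t$. Since $A$ has finite variation and $A_0=0$,
$$\int_0^1\dot A_t^\top u\,dt=A_1^\top u(1,\Theta_1)-\int_0^1A_t^\top R\,dt-\int_0^1A_t^\top\nabla u\,dB_t .$$
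Substituting in (2) gives (3), and taking expectations gives (4). The norm bound follows from $|A_t|\le e^L$, Jensen's inequality and the Itô isometry.

At an optimal pair, $H=Q_{1-t}f$ is smooth and satisfies $\mathcal LH=0$ for $0<t<1$. There $\nabla u$ is symmetric and $R=0$ by (7). Both facts extend to $[0,1]$ by continuity. Finally $u(1,\cdot)=\nabla\ln f=-\nabla g$, so $r=0$. ∎

### A.2 Proof of Remark 1

Here $g(x)=-x^2/4+\text{const}$ and $u^*(t,x)=x/(1+t)$. Let $h=1/k$ and $a_j=1/(1+jh)$. The Euler recursions are
$$X_{j+1}=(1+ha_j)X_j+\Delta B_j,\qquad A_{j+1}=(1+ha_j)A_j+h .$$
Put $u_j=a_jX_j$. Since $a_{j+1}(1+ha_j)=a_j$, we have
$$u_{j+1}-u_j=a_{j+1}\Delta B_j,\qquad a_{j+1}A_{j+1}-a_jA_j=ha_{j+1}.$$
By summation by parts, the discretised estimator equals
$$\sum_{j<k}u_j(A_{j+1}-A_j)+\sum_{j<k}a_jA_j\Delta B_j-u_kA_k=-h\sum_{j<k}a_{j+1}\Delta B_j .$$
Its variance is $h^3\sum_{j<k}a_{j+1}^2\ge h^2/4$. ∎

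## Appendix B: Guarantees for the Residual Estimator

### B.1 Proof of Lemma 1

*Step 1: the drift increment.* We claim that
$$\|b_s\|_q\le\sqrt q/200\qquad(0\le s\le h,\ q\ge2). \tag{8}$$
If $N_s=\int_0^s\sigma\,dB$ with $|\sigma|_F\le K$, Itô's formula gives
$$\tfrac d{ds}\mathbb E|N_s|^q\le\tfrac12q(q-1)K^2\,\mathbb E|N_s|^{q-2},$$
and hence $\|N_s\|_q\le K\sqrt{qs}$. In the same way $\|B_s\|_q\le\sqrt{dq}$. It follows that $\|R(t+s,Y_s)\|_q\le D\sqrt q$, where $D=D(t,x)$.

Since $Y$ has drift $v=u(t+s,Y_s)-b_s$,
$$db_s=\big(R-(\nabla u)b_s\big)ds+\nabla u\,dB_s,\qquad b_0=0 .$$
The finite number $\beta=\sup_{s\le h}\|b_s\|_q$ therefore satisfies $\beta\le hD\sqrt q+Lh\beta+K\sqrt{qh}$. Each of $hD$, $Lh$ and $K^2h$ is at most $10^{-5}$, which proves (8).

*Step 2: the size of the weight.* Condition on $k$ and the times $s_i$. The $i$-th factor of the product in (5) equals $|b_{s_i}|\eta_i$, where $\eta_i$ is standard normal given the path up to $s_i$. So the $\eta_i$ are independent, and $\|\eta_i\|_8=105^{1/8}\le2$. Hölder's inequality and (8) give
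$$\Big\|\prod_i|b_{s_i}|\eta_i\Big\|_4\le\Big(\prod_i\|b_{s_i}\|_{8k}\Big)\Big\|\prod_i\eta_i\Big\|_8\le\Big(\frac{\sqrt{8k}}{100}\Big)^k .$$
From $\Gamma(1+y)\ge(y/e)^y$ we get $Z_k\le(2\pi eh/k)^{k/2}$. Since $2\sqrt{16\pi e}/100<1/4$, the conditional $L^4$ norm of $w-1$ is at most $(\sqrt h/4)^k$. Therefore
$$\|w-1\|_4\le\sqrt h/4. \tag{9}$$

*Step 3: expansion of the Girsanov density.* Put
$$M=\int_0^hb\cdot dB,\qquad\langle M\rangle=\int_0^h|b|^2ds,\qquad E^z=\exp\big(zM-\tfrac12z^2\langle M\rangle\big)\quad(z\in\mathbb C).$$
By (8), $\mathbb Ee^{4|b_s|^2}\le\sum_{j\ge0}(8e/200^2)^j<2$. Jensen's inequality then gives $\mathbb Ee^{4\langle M\rangle}<2$. By Novikov's criterion and Girsanov's theorem,
$$\mathbb E[E^1\psi(Y_h)]=\mathbb E[\psi(\Theta_{t+h})\mid\Theta_t=x].$$

Let $I_0=1$ and $I_k(s)=\int_0^sI_{k-1}\,b\cdot dB$. The Hermite formula for iterated integrals (Revuz and Yor, 1999, Ch. IV, §3) says that, almost surely, $E^z=\sum_kz^kI_k(h)$ for all $z$. Moreover
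$$|E^z|^2=E^{2\operatorname{Re}z}\,e^{|z|^2\langle M\rangle},\qquad \mathbb EE^{2\operatorname{Re}z}\le1.$$
By Cauchy–Schwarz, $\mathbb E|E^z|\le\sqrt2$ when $|z|=2$. Cauchy's integral formula yields $\mathbb E|I_k(h)|\le\sqrt2\,2^{-k}$. Thus $E^1=\sum_kI_k(h)$ in $L^1$.

*Step 4: identification of the terms.* For every horizon $s_{k+1}\le h$ and every measurable $\psi$ of polynomial growth, we claim
$$\mathbb E[I_k(s_{k+1})\psi(Y_{s_{k+1}})]=\int_{0<s_1<\dots<s_k<s_{k+1}}\mathbb E\Big[\psi(Y_{s_{k+1}})\prod_{i=1}^kb_{s_i}\cdot\frac{B_{s_{i+1}}-B_{s_i}}{s_{i+1}-s_i}\Big]ds_1\cdots ds_k. \tag{10}$$
The $I_k$ have all moments, and the integral converges absolutely by the estimates of Step 2.

Write $a=s_{k+1}$. Applying Itô's formula to the Gaussian smoothing of $\psi$ gives
$$\psi(Y_a)=\mathbb E\psi(Y_a)+\int_0^a\psi_s(Y_s)\cdot dB_s,\qquad\psi_s(Y_s)=\mathbb E\Big[\psi(Y_a)\frac{B_a-B_s}{a-s}\,\Big|\,\mathcal F_s\Big].$$
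By the Itô isometry, the left side of (10) equals $\int_0^a\mathbb E[I_{k-1}(s)\,b_s\cdot\psi_s(Y_s)]ds$. The factor $b_s\cdot\psi_s(Y_s)$ is a function of $Y_s$ of polynomial growth. So (10) follows by induction on $k$.

For $s_{k+1}=h$, the sum over $k\ge1$ of the right side of (10) is exactly $\mathbb E[(w-1)\psi(Y_h)]$. Together with Step 3, this proves the identity in the lemma.

Taking $\psi=1$ gives $\mathbb Ew=1$. Expanding the fourth power and using (9),
$$\mathbb Ew^4\le1+11\|w-1\|_4^2\le e^h.\qquad∎$$

### B.2 Proof of Theorem 1

Drive all steps by the increments of one Brownian motion $B$. This is allowed by the strong Markov property, since each step length is known when the step starts. Grönwall's inequality for the interpolated Euler path gives
$$\sup_t|\hat\Theta_t|\le X^*:=e^L\big(K+\sup_t|B_t|\big). \tag{11}$$
Let $N=\#\Pi$, and let $S$ be the number of steps. Each step either ends in $\Pi\cup\{\tau,1\}$ or has length $\bar h$. Hence
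$$S\le10^5\big(K^2+\kappa(K+\sqrt d+2LX^*)\big)+N+2<\infty. \tag{12}$$

*Moments of the weight.* Condition on $(\Pi,\tau)$. Let $t_j$ and $W_j$ be the time and weight after $j$ steps, frozen at termination. By Lemma 1, $W_j^4e^{-t_j}$ is a supermartingale. Thus $\mathbb E[W_j^4|\Pi,\tau]\le e$, and the same holds for $W$ by Fatou's lemma.

The recursion for $\hat A$ gives $|\hat A_t|\le\bar A:=(1+L/\lambda)^N$. With $y=4L/\lambda\le1$,
$$\mathbb E\bar A^4\le\exp\big(\lambda(e^y-1)\big)\le\exp\big(\lambda(y+y^2)\big)\le e^{4L+4}.$$
Consequently
$$\|W\bar A\|_4\le e^{L+5/4}\le4e^L. \tag{13}$$

*Part (b).* When $m=d$ we have $\hat R=R(\tau,\hat\Theta_\tau)$. Both residuals vanish identically by Proposition 1.

*Part (c).* Suppose $m<d$, and complete the frame to a uniform orthonormal basis. For a symmetric matrix $H$, the variables $o_i^\top Ho_i$ are exchangeable, sum to $\operatorname{tr}H$, and have variance
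$$\sigma^2=\frac{2\big(|H|_F^2-(\operatorname{tr}H)^2/d\big)}{d(d+2)} .$$
Their covariances are therefore $-\sigma^2/(d-1)$. So $\frac dm\sum_{i\le m}o_i^\top Ho_i$ has mean $\operatorname{tr}H$ and variance
$$\frac{d^2(d-m)}{m(d-1)}\sigma^2\le2\Big(\frac1m-\frac1d\Big)|H|_F^2 .$$
Apply this to the Hessian of each component of $u$. Given everything except the frame, $\hat R-R$ has mean zero and second moment at most $(\frac1m-\frac1d)|\nabla^2u|_F^2$. This also holds for $m=d$. Now
$$|\hat G_m|\le|W|\bar A\,\big(|r|+|R|+|\hat R-R|\big).$$
Take $L^2$ norms, average the last term over the frame first, and apply Hölder's inequality with (13). The resulting bound is finite by (11) and polynomial growth.

*Part (a).* Condition on $(\Pi,\tau)$, and let $\Psi$ be a bounded function of the states at the times $\Pi\cup\{\tau,1\}$. Let $V_j$ be the expectation of $\Psi$ when the states recorded up to $t_j$ are kept and the exact SDE is restarted from $(t_j,\hat\Theta_{t_j})$.

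None of these times lies strictly inside a step. So Lemma 1 and the Markov property show that $W_jV_j$ is a martingale. It is bounded in $L^4$, whence
$$\mathbb E[W\Psi(\hat\Theta)|\Pi,\tau]=\mathbb E[\Psi(\Theta)|\Pi,\tau],$$
with $\Theta$ independent of $(\Pi,\tau)$. By truncation and (11), this extends to $\Psi$ of polynomial growth.

After averaging over the frame, we obtain
$$\mathbb E\hat G_m=\mathbb E\big[\tilde A_1^\top r(\Theta_1)-\tilde A_\tau^\top R(\tau,\Theta_\tau)\big],$$
where $\tilde A$ follows the recursion for $\hat A$ along $\Theta$. The counting measure of $\Pi$ has compensator $\lambda\,dt$. Hence $\mathbb E[\tilde A_t|\Theta]$ solves the linear equation defining $A_t$, and so equals $A_t$. Formula (4) finishes the proof.

*Part (d).* Compute the output in reverse. Start with $a=r(\hat\Theta_1)$ and $G=0$, and visit $\Pi\cup\{\tau\}$ in decreasing order.

- At $\tau$, replace $a$ by $a-\hat R$.
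- At a point of $\Pi$, add $\lambda^{-1}\phi^\top a$ to $G$, then add $\lambda^{-1}\nabla u^\top a$ to $a$.

At the end $WG=\hat G_m$. The probes are the frame, the $S+1$ states, the $k_j$ interior points of step $j$, the vector $u(\tau,\hat\Theta_\tau)$, and $N$ values of $a$. So we may take
$$T=S+N+2+\sum_{j\le S}k_j .$$
The $k_j$ are independent with mean $2$, and $k_j$ is independent of the event $\{S\ge j\}$. The bound on $\mathbb ET$ follows from Wald's identity, (12), and $\mathbb E\sup_t|B_t|\le2\sqrt d$.

If $\kappa=0$, then $S\le10^5K^2+N+2$. The $k_j$ are independent of $N$, and $\mathbb Ee^{k_j/2}<\infty$. The Poisson moment generating function then gives $\mathbb Ee^{T/2}\le e^{CK^2}$, and Markov's inequality gives the tail bound. ∎

### B.3 Proof of Corollary 1

Take $\phi=\partial_\vartheta u_\vartheta$. By Appendix A.1 and Theorem 1(a), $\mathbb E\hat G_d=\nabla_\vartheta J(u_\vartheta)$. By Theorem 1(c) and (11),
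$$\mathbb E|\hat G_d|^2\le V|\vartheta-\vartheta^*|^2,\qquad V=\max\big\{\mu,\;8e^LM\|1+X^*\|_4\big\}^2 .$$
Projection onto $\mathcal K$ is nonexpansive. A step of size $\alpha$ therefore multiplies the mean squared distance to $\vartheta^*$ by at most $1-2\alpha\mu+\alpha^2V$. Choose $\alpha=\mu/V$. ∎

## Appendix C: Lower Bounds

### C.1 Drifts Close to Zero

**Lemma 2.** *Let $H>0$ be smooth on $[0,1]\times\mathbb R^d$ and of polynomial growth. Put $u=\nabla\ln H$ and $g=-\ln H(1,\cdot)$. Suppose that $|R|\le\rho\le1$ and that $|\nabla^jH|_F\le\delta H$ for $j=1,2,3$, with $\delta$ below a small absolute constant. Then $(g,u)\in\mathcal U_1$ and $r=0$, and the pair is optimal if $\mathcal LH=0$. For $\phi\equiv e_1$,*
$$\Big|J'(u)+\int_0^1t\,\mathbb E[e_1\cdot R(t,B_t)]\,dt\Big|\le C\delta\rho .$$

*Proof.* The chain rule gives $|\nabla^j\ln H|_F\le C\delta$ for $j=1,2,3$, which proves membership. If $\mathcal LH=0$, then $H(t+s,x+B_s)$ is a martingale, because $\nabla H$ has polynomial growth. So $H(t,\cdot)=Q_{1-t}e^{-g}$.

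For the last claim, note that $|A_t-te_1|\le C\delta$. The relative entropy of the law of $\Theta$ with respect to Wiener measure is at most $\delta^2/2$. By Pinsker's inequality their total variation distance is at most $\delta/2$. Insert both estimates in (4). ∎

Below, $z$ is the first coordinate of $x$, and
$$\zeta(t,z)=e^{(t-1)/2}\sin z .$$
We have $\mathcal L\zeta=0$ and $\mathbb E\,\partial_z\zeta(t,e_1\cdot B_t)=e^{-1/2}$. In each construction $\varepsilon$ is a sufficiently small absolute constant.

### C.2 Proof of Theorem 2

*Step 1: the pairs.* Write $x=(z,y)$ with $y\in\mathbb R^{d'}$ and $d'=d-1$. For symmetric $M$ with $|M|<1$, let
$$H=1+\varepsilon\Big(1-t+\frac{|y|^2}{d'}\Big)+\varepsilon^2\zeta\,\frac{y^\top My}{d'} .$$
With $\varrho=\varepsilon|y|^2/d'$ we have $H\ge1+\varrho/2$. Consider the blocks of $\nabla^jH$ for $1\le j\le3$. Those containing zero, one, two and three $y$-derivatives have Frobenius norm at most $\varepsilon\varrho$, $4\sqrt{\varepsilon\varrho}$, $4\varepsilon$ and $0$ respectively. So we may take $\delta=C\sqrt\varepsilon$.

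Put $\eta=\varepsilon^2\operatorname{tr}M/d'$. Then $\mathcal LH=\eta\zeta$, and (7) gives
$$R=\eta\,(\nabla\zeta-\zeta u)/H,\qquad|R|\le2|\eta| .$$
Also $\mathbb E|1-1/H(t,B_t)|\le\mathbb E[H(t,B_t)-1]\le2\varepsilon$. By Lemma 2, the pair lies in $\mathcal U_1$, is optimal when $\operatorname{tr}M=0$, and satisfies
$$J'(u)=-\eta\big(\tfrac12e^{-1/2}+O(\sqrt\varepsilon)\big).$$
For small $\varepsilon$ and $\operatorname{tr}M\ne0$, it follows that $|J'(u)|\ge|\eta|/4\ge\frac18\sup|R|>0$.

*Step 2: what the estimator sees.* The function $H$ depends on $y$ only through $|y|^2$ and $y^\top My$. By the chain rule, every permitted evaluation is determined by the probes $(z_j,y_j)$ and the vectors $My_j$.

Orthonormalise the $y_j$, and add extra queries if necessary. Then $G\mathbf 1\{\mathrm{cost}\le d-2\}$ is a function of the *transcript*, which consists of the internal randomness and the answers $Mq_1,\dots,Mq_{d-2}$ to adaptively chosen orthonormal queries. Extend the query and output rules arbitrarily to answers that are inconsistent with $|M|<1$.

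Let $\mathbb P_1$ draw $M$ from the standard Gaussian on symmetric matrices. Let $\mathbb P_0$ draw it from the standard Gaussian on traceless symmetric matrices. Under either law, given the first $j-1$ answers, $M$ is Gaussian with full support on the corresponding affine space of consistent matrices.

The components of $Mq_j$ along $q_1,\dots,q_{j-1}$ are fixed by symmetry. The rest lies in their orthogonal complement, which has dimension $d-j\ge2$. Every vector of this complement equals $Nq_j$ for some traceless symmetric $N$ that annihilates $q_1,\dots,q_{j-1}$. So the new component has a positive density under both laws. By induction, the two transcript laws have the same null sets.

*Step 3: conclusion.* Let $\mathcal B$ be the set of transcripts that give $G\mathbf 1\{\mathrm{cost}\le d-2\}\ne0$ and are consistent with some traceless matrix of norm less than $1$.

Since $G$ sticks the landing, $\mathbb P_0(\mathcal B,\,|M|<1)=0$. By full support, the conditional probability of $|M|<1$ is positive on $\mathcal B$. Hence $\mathbb P_0(\mathcal B)=0$, and so $\mathbb P_1(\mathcal B)=0$.

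Now suppose $|M|<\frac12$ and $0<|\operatorname{tr}M|<\frac12$. Let $q$ be a unit vector orthogonal to $q_1,\dots,q_{d-2}$. The transcript of $M$ is consistent with $M-(\operatorname{tr}M)qq^\top$, which is traceless and has norm less than $1$. Such $M$ form a set of positive $\mathbb P_1$-measure. By Fubini's theorem, for one of them $G\mathbf 1\{\mathrm{cost}\le d-2\}=0$ almost surely.

If $G$ is unbiased, the Cauchy–Schwarz and Markov inequalities give
$$|J'(u)|^2\le\mathbb P(\mathrm{cost}\ge d-1)\,\mathbb EG^2\le\frac{\mathbb E[\mathrm{cost}]}{d-1}\,\mathbb EG^2 .\qquad∎$$

### C.3 Proof of Theorem 3

*Upper bounds.* Run Algorithm 1, and return $0$ if it is about to exceed $n$ probes. On $\mathcal U_1$, Theorem 1(c,d) bounds the resulting bias by
$$\|\hat G_m\|_2\,\mathbb P(T>n-m)^{1/2}\le Ce^{-c(n-m)} .$$
At optimal pairs the $L^2$ norm is at most $4e(1/m-1/d)^{1/2}$. Take $m=\lceil n/2\rceil$ when $n\le d/4$, and $m=d$ when $n\ge d$.

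*Lower bound, Step 1: the pairs.* Let $k=\lfloor(d-1)/2\rfloor\ge16$. Use coordinates $z\in\mathbb R$ and $y\in\mathbb R^{2k}$, ignoring the remaining coordinate if there is one. Let $U$ be a symmetric orthogonal matrix whose eigenvalues $+1$ and $-1$ have multiplicities $k+l$ and $k-l$, where $0\le l\le\sqrt k/2$. Define
$$\nu=\frac1k-\frac i{\sqrt k},\qquad\nu_t=\frac\nu{1+2\nu(1-t)}=\alpha_t-i\omega_t,\qquad\chi_t=|1+2\nu(1-t)|^{-k},$$
$$M_t=\alpha_tI-i\omega_tU,\qquad F=\chi_t\exp(-y^\top M_ty),\qquad H=1+\varepsilon\zeta\operatorname{Im}F .$$
From $1\le|1+2\nu(1-t)|^2\le1+12/k\le2$ we obtain
$$\alpha_t\ge\frac1{2k},\qquad\frac1{2\sqrt k}\le\omega_t\le\frac1{\sqrt k},\qquad|\nu_t|^2\le\frac2k,\qquad e^{-6}\le\chi_t\le1 .$$
Hence $|M_t|_F\le2$, $\;|M_ty|\le\sqrt{2/k}\,|y|$, and $|F|\le e^{-|y|^2/(2k)}$.

Each derivative of $F$ of order at most three is $F$ times a sum of boundedly many tensor products of $M_t$ and $M_ty$. Its Frobenius norm is therefore at most $C$, and we may take $\delta=C\varepsilon$.

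The matrix $M_t$ has eigenvalues $\nu_t$ and $\bar\nu_t$, and $\dot\nu_t=2\nu_t^2$. So $\dot M_t=2M_t^2$. Also $\dot\chi_t/\chi_t=2k\alpha_t$. Therefore
$$\mathcal LF=\Big(\frac{\dot\chi_t}{\chi_t}-y^\top\dot M_ty-\operatorname{tr}M_t+2y^\top M_t^2y\Big)F=2il\omega_tF. \tag{14}$$
By (7), $R=2l\varepsilon\omega_t\nabla(\zeta\operatorname{Re}F/H)$. It follows that
$$|R|\le C\varepsilon l/\sqrt k,\qquad e_1\cdot R=2l\varepsilon\omega_t\big(\partial_z\zeta\operatorname{Re}F+O(\varepsilon)\big).$$
By Lemma 2 the pair lies in $\mathcal U_1$, and it is optimal when $l=0$.

Itô's formula and (14) give $\mathbb EF(t,B_t)=\chi_0\exp\big(2il\int_0^t\omega_s\,ds\big)$. The phase lies in $[0,1]$, so the real part is at least $e^{-6}/2$. The $z$ and $y$ coordinates of $B$ are independent. With $\varepsilon$ fixed and small, Lemma 2 now yields
$$-J'(u)\ge c\,l/\sqrt k. \tag{15}$$

*Step 2: the transcript.* Let $\mathbb P_l$ draw $U$ from the rotation-invariant law with the multiplicities above. As before, each probe reveals at most one product of $U$ with a vector.

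We may assume that each query is a unit vector orthogonal to all earlier queries and answers. Indeed, $U$ is already known on their span, since $U^2=I$. We may also assume that exactly $n$ queries are made.

We claim that after $j$ queries, the restriction of $U$ to the unexplored subspace is rotation invariant with multiplicities $k+l-j$ and $k-l-j$. Assuming this for $j$, the answer to the next query $q$ has the form
$$Uq=(2\beta-1)q+2\sqrt{\beta(1-\beta)}\;q',\qquad\beta\sim\mathrm{Beta}\Big(a+\frac l2,\,a-\frac l2\Big),\quad a=\frac{k-j}2 .$$
Here $q'$ is uniform among unexplored unit vectors orthogonal to $q$, and is independent of $\beta$. Given both, $U$ is rotation invariant on what remains, with each multiplicity reduced by one.

To justify this description, assemble a matrix from these three ingredients. Its law is invariant under conjugation by the stabiliser of $q$, and it gives $q^\top Uq$ the correct law. The orbits of that stabiliser are the level sets of $q^\top Uq$, so these two properties determine the law. This proves the claim by induction.

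Only the laws of the variables $\beta$ depend on $l$, and these variables are independent. Since $j\le n-1\le k/2$ and $l\le\sqrt k/2\le k/8$, we have $a-l\ge k/8\ge2$. Under $\mathbb P_0$, the likelihood ratio of one $\beta$ has second moment
$$\frac{\Gamma(a+l)\Gamma(a-l)\Gamma(a)^2}{\Gamma(a+l/2)^2\,\Gamma(a-l/2)^2}\le\frac{\Gamma(a+l)\Gamma(a-l)}{\Gamma(a)^2}\le\exp\Big(\frac{2l^2}{a-l}\Big)\le e^{16l^2/k}.$$
We used the log-convexity of $\Gamma$, and $(\ln\Gamma)''(s)\le2/s$ for $s\ge1$.

*Step 3: conclusion.* Choose $l=\lceil\frac14\sqrt{k/n}\,\rceil$. Then $l\le\sqrt k/2$ because $k\ge16$, and $l\le\frac54\sqrt{k/n}$ because $n\le k$. So the likelihood ratio of the whole transcript has second moment at most $e^{25}$. As in Chapman and Robbins (1951), Cauchy–Schwarz gives
$$|\mathbb E_lG|\le e^{25/2}(\mathbb E_0G^2)^{1/2}.$$
Averaging (15) over $\mathbb P_l$, we conclude that
$$\frac c{\sqrt n}\le\sup_{\mathcal U_1}|\mathbb EG-J'(u)|+e^{25/2}\sup_{\text{optimal pairs in }\mathcal U_1}\|G\|_2 .\qquad∎$$

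## References

- Andersson, P., Kohatsu-Higa, A. (2017). Unbiased simulation of stochastic differential equations using parametrix expansions. *Bernoulli* 23.
- Bally, V., Kohatsu-Higa, A. (2015). A probabilistic interpretation of the parametrix method. *Ann. Appl. Probab.* 25.
- Beskos, A., Papaspiliopoulos, O., Roberts, G. O., Fearnhead, P. (2006). Exact and computationally efficient likelihood-based estimation for discretely observed diffusion processes. *J. R. Stat. Soc. B* 68.
- Blanchet, J., Jin, J., Liu, H. (2026). Exact simulation of multivariate diffusions and bridges. arXiv:2610.11330.
- Chapman, D. G., Robbins, H. (1951). Minimum variance estimation without regularity assumptions. *Ann. Math. Statist.* 22.
- Chen, F., Chewi, S., Rakhlin, A., Zhang, M. S. (2026). Exact simulation of diffusions and improved algorithms for log-concave sampling. arXiv:2608.05022.
- Dai Pra, P. (1991). A stochastic control approach to reciprocal diffusion processes. *Appl. Math. Optim.* 23.
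- Domingo-Enrich, C. (2024). A taxonomy of loss functions for stochastic optimal control. arXiv:2410.00345.
- Domke, J., Garrigos, G., Gower, R. (2023). Provable convergence guarantees for black-box variational inference. *NeurIPS*.
- Hammar, K., Schauer, M., Andersson, A., Svedung Wettervik, B. (2026). Low-variance importance sampling for discretely observed stochastic differential equations. arXiv:2612.04057.
- Henry-Labordère, P., Tan, X., Touzi, N. (2017). Unbiased simulation of stochastic differential equations. *Ann. Appl. Probab.* 27.
- Kim, K., Ma, Y.-A., Gardner, J. R. (2024). Linear convergence of black-box variational inference: should we stick the landing? *AISTATS*.
- Lehec, J. (2013). Representation formula for the entropy and functional inequalities. *Ann. Inst. H. Poincaré Probab. Statist.* 49.
- Nüsken, N., Richter, L. (2021). Solving high-dimensional Hamilton–Jacobi–Bellman PDEs using neural networks. *Partial Differ. Equ. Appl.* 2.
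- Park, S., Tu, S. (2025). Integration matters for learning PDEs with backward SDEs. arXiv:2505.01078.
- Revuz, D., Yor, M. (1999). *Continuous Martingales and Brownian Motion*, 3rd ed. Springer.
- Richter, L., Berner, J. (2022). Robust SDE-based variational formulations for solving linear PDEs via deep learning. arXiv:2206.10588.
- Roeder, G., Wu, Y., Duvenaud, D. (2017). Sticking the landing: simple, lower-variance gradient estimators for variational inference. *NeurIPS*.
- Sun, J., Berner, J., Richter, L., Zeinhofer, M., Müller, J., Azizzadenesheli, K., Anandkumar, A. (2024). Dynamical measure transport and neural PDE solvers for sampling. arXiv:2407.07873.
- Sun, X., Woodruff, D. P., Yang, G., Zhang, J. (2019). Querying a matrix through matrix-vector products. arXiv:1906.05736.
- Swartworth, W., Woodruff, D. P. (2023). Optimal eigenvalue approximation via sketching. arXiv:2304.09281.
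- Tzen, B., Raginsky, M. (2019). Theoretical guarantees for sampling and inference in generative models with latent diffusions. *COLT*.
- Vargas, F., Ovsianas, A., Fernandes, D., Girolami, M., Lawrence, N. D., Nüsken, N. (2023). Bayesian learning via neural Schrödinger–Föllmer flows. *Stat. Comput.* 33; arXiv:2111.10510.
- Wimmer, K., Wu, Y., Zhang, P. (2014). Optimal query complexity for estimating the trace of a matrix. arXiv:1405.7112.
- Xu, W., Chen, R. T. Q., Li, X., Duvenaud, D. (2022). Infinitely deep Bayesian neural networks with stochastic differential equations. *AISTATS*.
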